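\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\one}{\bm{1}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of inference for Hermite-driven SDEs]{Noise intensity versus time change: limits of inference for SDEs driven by Hermite processes}
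\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what one trajectory reveals about the additive Hermite noise of a stochastic differential equation. Let the noise have a deterministic intensity $f$ and run on a deterministic clock $\tau$, with $f$ and $\tau'$ bounded above and below by positive constants. The quadratic variation identifies the product $f(\tau')^H$. For every Hurst parameter $H\in(1/2,1)$ and every Hermite order, we prove that two models with the same drift and the same product have equivalent laws if the ratio of their intensities lies in $W^{1/2,2}$, and singular laws otherwise. For intensities in $W^{1/2,2}$, nothing about $(f,\tau)$ beyond this product can therefore be estimated consistently. We also consider a known clock, no drift, and an unknown intensity of Sobolev order $-s$, $0<s<1/2$. There the best asymptotic error that can be guaranteed for all $H\in(1/2,1)$ is exactly $s/2$, and the Hermite order has no consistent estimator.
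\end{abstract}

\keywords{Hermite process, Lower bound, Noise intensity, Time change, Equivalence of laws}
\subjclass[2020]{60G22; 60G30; 62M09}

\maketitle

\section{Introduction}

This article is concerned with the limits of what can be learned from one trajectory of a stochastic differential equation (SDE) with additive Hermite noise. The Hermite process (HP) $Z=Z^{H,q}$ with Hurst parameter $H\in(1/2,1)$ and order $q\in\N$ is an $H$-self-similar process with stationary increments in the $q$\textsuperscript{th} Wiener chaos. Order one gives the fractional Brownian motion and order two the Rosenblatt process. All orders occur as scaling limits under long-range dependence; see \cite{DM79,Tud13}.

High-frequency inference for HPs rests on variations of the path. For the Hurst parameter, this goes back to \cite{TV09,CTV11}. Asymptotically normal estimators of $H$ and of the integrated volatility were obtained in \cite{AT24} and \cite{ALT26}. For Rosenblatt noise, even a drift parameter can be estimated on a bounded time interval, so that Girsanov's theorem fails \cite{CKM25}. One might thus expect a non-Gaussian path to reveal nearly every feature of the model.

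Our starting point is the work of \v Coupek and K\v r\'i\v z \cite{CK25} on the equation $\mathrm{d}Y_t=g(Y_t)\d t+f(t)\d Z_t$. They show that the normalized quadratic variation of the noise term converges to $\int f^2$ for every $f\in L^2$. For $q\geq2$ and piecewise $\alpha$-H\"older $f$ with $\alpha>(2-2H)/q$, they obtain consistent estimators of $H$ and $|f|$. For constant $f$, they also estimate $q$, provided that $f$ is known or the drift vanishes. We ask how far these results can be extended in two directions.

The first direction concerns the meaning of the estimated function. The model of \cite{CK25} attributes every change in the size of the increments to the amplitude of the noise, although a change in its speed has a similar effect. We therefore consider
\begin{equation}\label{eq:SDE}
\mathrm{d}Y_t=g(Y_t)\d t+f(t)\d Z_{\tau(t)},\qquad t\in[0,1],
\end{equation}
where $f$ and $\tau'$ are deterministic and take values in $[1/M,M]$. For $g=0$, this is the model of \cite{CK25} sampled at unknown times $\tau(i/n)$. The quadratic variation now measures $\sigma=f(\tau')^H$, and the question is whether another statistic can do more.

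We answer it for all $H$ and $q$. Take two pairs $(f_0,\tau_0)$ and $(f_1,\tau_1)$ with the same $\sigma$, keep $g$, $H$, $q$ fixed, and let $\En$ be the squared $W^{1/2,2}$-seminorm of $\log(f_1/f_0)$. We prove that the smallest sum of the two error probabilities of a test based on the whole trajectory satisfies
\[
\tfrac12e^{-C\En}\leq\err\leq C(1+\En)^{-\frac1{4q+1}},\qquad C=C(H,q,M).
\]
The two laws are equivalent if $\En<\infty$ and singular otherwise. Thus, if the clock is unknown and the intensity is $\alpha$-H\"older with $\alpha>1/2$, the quadratic variation already extracts everything about $(f,\tau)$ that can be estimated consistently. On the other hand, a jump of the intensity, or a suitable $1/2$-H\"older oscillation, can be told apart from every bi-Lipschitz change of speed. Both cases occur in the class considered in \cite{CK25}. The result is also a substitute for the Dambis--Dubins--Schwarz theorem: for $f$ as above, the law of $\int_0^\bullet f\d Z$ is equivalent to that of $Z$ run on the clock $\int_0^\bullet f^{1/H}$ exactly when $f\in W^{1/2,2}$.

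The second direction concerns the regularity of $f$. The Wiener integral is defined for distributions of Sobolev order $1/2-H$, and one may hope to estimate $H$ and $q$ on this larger class. We show that this is impossible, even with a known clock and no drift. For intensities of order $-s$, $0\leq s<1/2$, the best asymptotic error that can be guaranteed for all $H\in(1/2,1)$ is exactly $s/2$. If $H>\max(3/4,1-s)$, no two Hermite orders can be distinguished. The lower bounds come from an example in which the intensity and the noise exchange their roles.

The closest earlier results concern Gaussian fields on the circle. Neretin \cite{Ner82,Ner94} showed that smooth diffeomorphisms, acting on densities, leave certain fractional Gaussian measures quasi-invariant. This is the analogue of our equivalence statement for $q=1$ and smooth $f$, and we take from it the idea of transforming the noise as a density. Fan and Sung \cite{FS25} proved that a quasisymmetric map leaves the log-correlated field quasi-invariant exactly when it is of Weil--Petersson class, which by \cite{She18} means that the logarithm of its derivative is in $W^{1/2,2}$. They transfer this to multiplicative chaos, using that the chaos determines the field. Estimation of deformations is studied in, e.g., \cite{CM03,AC09}. To our knowledge, the sharp condition for the fractional Brownian motion and both halves of the dichotomy for $q\geq2$ are new.

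For $q\geq 2$, neither half is a formal consequence of the Gaussian case. The HP is a renormalized power of a Gaussian field, and for equivalence we must show that the time change does not alter the renormalization. For singularity, the Gaussian field is not observed, and the quadratic variation has large Rosenblatt fluctuations \cite[Theorem 3.2]{CK25}. We remove them by using quadratic statistics that are odd under time reversal.

\subsection*{Organization of the article}
Section \ref{sec:prelim} introduces time-changed Wiener integrals. Their laws are compared in section \ref{sec:laws} (Theorem \ref{thm:main}), and section \ref{sec:SDE} draws the consequences for SDEs. Distribution-valued intensities are treated in section \ref{sec:rough} (Theorem \ref{thm:rough}). Appendix \ref{app} contains two auxiliary lemmas.

\subsection*{Conventions}
\begin{itemize}
\item $A\lesssim B$ means $A\leq CB$, $A\propto B$ means $A=CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. In sections \ref{sec:prelim}--\ref{sec:SDE}, the constant $C>0$ depends only on $H$, $q$, $M$ unless stated otherwise.
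\item $X(I)$ is the increment of a process $X$ over an interval $I$. The \emph{$n$-cells} are the intervals $[i/n,(i+1)/n)\subset[0,1]$, and $\pi_n$ replaces a function by its averages over the $n$-cells.
\item Functions on $[0,1]$ or $[0,1]^2$ are extended by zero, and $\widehat\phi$ is the Fourier transform of $\phi$.
\item $\err(P_0,P_1):=\inf_A\{P_0(A)+P_1(A^c)\}$. It vanishes exactly when $P_0$ and $P_1$ are singular.
\item $\En(w):=\int_0^1\int_0^1|w(u)-w(v)|^2|u-v|^{-2}\d u\d v$. A bounded $w$ belongs to $W^{1/2,2}$ if and only if $\En(w)<\infty$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Hermite processes and Wiener integrals}
Let $\I_k$ be the multiple integral of order $k$ with respect to a Wiener process on $[0,\infty)$ and let $\mathcal H_k$ be its range. Put
\[
\gamma:=2-2H,\qquad\beta:=\gamma/q,\qquad\kappa:=(H(2H-1)/q!)^{1/2}.
\]
The non-negative functions
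\[
e_u(x):=\mathrm B\big(\tfrac{1-\beta}2,\beta\big)^{-\frac12}(u/x)^{\frac{1-\beta}2}(u-x)_+^{-\frac{1+\beta}2}
\]
satisfy $\int_0^\infty e_u(x)e_v(x)\d x=|u-v|^{-\beta}$. For $\phi\in L^2$ with bounded support, set
\[
\int\phi\d Z:=\kappa\,\I_q\Big(\int\phi(u)e_u^{\otimes q}\d u\Big),\qquad Z_t:=\int\one_{[0,t]}\d Z.
\]
These are the Wiener integral and the HP of \cite[Section 2]{CK25}.

For $a\in(0,1)$, we use the norms
\begin{align*}
\|\phi\|_a^2&:=\iint\phi(u)\phi(v)|u-v|^{-a}\d u\d v\propto\int_\R|\widehat\phi(\lambda)|^2|\lambda|^{a-1}\d\lambda,\\
[p]_a^2&:=\int_\R|\widehat p(\lambda)|^2|\lambda|^{1-a}\d\lambda\propto\iint_{\R^2}\frac{|p(u)-p(v)|^2}{|u-v|^{2-a}}\d u\d v,
\end{align*}
which are dual to each other up to a constant factor. Let $\HH_a$ be the completion of $L^2(0,1)$ under $\|\cdot\|_a$, and let $\HH_1:=L^2(0,1)$ with $\|\cdot\|_1:=\|\cdot\|_{L^2}$. The Wiener integral has second moment $H(2H-1)\|\phi\|_\gamma^2$, so it extends to $\HH_\gamma$. The norm of $\HH_a\otimes\HH_a$ satisfies
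\[
\|F\|_{a,a}^2\propto\iint_{\R^2}|\widehat F(\lambda,\mu)|^2|\lambda\mu|^{a-1}\d\lambda\d\mu.
\]

\subsection{Time changes}
A \emph{clock} is an increasing bi-Lipschitz function $\tau$ on $[0,1]$ with $\tau(0)=0$. A pair $(f,\tau)$ of a Borel function and a clock is \emph{$M$-admissible} if $1/M\leq f,\tau'\leq M$ almost everywhere, and \emph{admissible} if this holds for some $M$. Its noise term and its \emph{effective intensity} are
\[
X_t=\int_0^tf(s)\d Z_{\tau(s)}:=\int_0^{\tau(t)}f(\tau^{-1}(r))\d Z_r,\qquad\sigma:=f(\tau')^H.
\]
As $\E X(I)^2\lesssim|I|^{2H}$, we may take $X$ continuous. For $1\leq k\leq q$ and $\phi\in L^2(0,1)$, define
\[
e_u^\tau:=\tau'(u)^{\beta/2}e_{\tau(u)},\qquad\Phi_k^\tau(\phi):=\I_k\Big(\int_0^1\phi(u)(e_u^\tau)^{\otimes k}\d u\Big),\qquad R_\tau(u,v):=\frac{(\tau'(u)\tau'(v))^{\beta/2}}{|\tau(u)-\tau(v)|^\beta}.
\]
A change of variables gives
\begin{equation}\label{eq:rep}
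X_t=\kappa\,\Phi_q^\tau(\sigma\one_{[0,t]}),\qquad\E\,\Phi_k^\tau(\phi)\Phi_k^\tau(\psi)=k!\iint\phi(u)\psi(v)R_\tau(u,v)^k\d u\d v.
\end{equation}
We often use that $R_\tau(u,v)\asymp|u-v|^{-\beta}$ and that $R_{c\tau}=R_\tau$ for every constant $c>0$.

\begin{proposition}\label{prop:QV}
For every admissible pair and every $t\in[0,1]$,
\[
n^{2H-1}\sum_{n\text{-cells }I\subset[0,t]}X(I)^2\quad\xrightarrow[n\to\infty]{L^2(\Omega)}\quad\int_0^t\sigma(u)^2\d u.
\]
\end{proposition}

\begin{proof}
Let $x$ be a Lebesgue point of $f$ and $\tau'$, and let $I$ be the $n$-cell containing it. Then
\[
\|X(I)-f(x)Z(\tau(I))\|_{L^2(\Omega)}\lesssim n^{\frac12-H}\|f-f(x)\|_{L^2(I)}=o(n^{-H}).
\]
Hence $n^{2H}\E X(I)^2\to\sigma(x)^2$, and the means converge by bounded convergence. By the product formula \cite[Proposition 1.1.3]{Nua06}, the covariance of $X(I)^2$ and $X(J)^2$ is a positive combination of integrals of products of values of $\sigma$ and $R_\tau$. It is therefore non-negative and at most a constant times the same covariance for $Z$. So the variance of the sum is at most a constant times that of the normalized quadratic variation of $Z$ on $[0,1]$. The latter tends to zero by \cite[Theorem 3.1]{CK25}.
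\end{proof}

\section{Laws of time-changed Wiener integrals}\label{sec:laws}

The following theorem decides when two admissible pairs can be distinguished.

\begin{theorem}\label{thm:main}
Let $H\in(1/2,1)$ and $q\in\N$. For $i=0,1$, let $(f_i,\tau_i)$ be an $M$-admissible pair with effective intensity $\sigma_i$, and let $P_i$ be the law of its noise term on $C([0,1])$. If $\sigma_0\neq\sigma_1$ on a set of positive measure, then $P_0$ and $P_1$ are singular. If $\sigma_0=\sigma_1$ almost everywhere, put $\En:=\En(\log(f_1/f_0))$. There is $C=C(H,q,M)$ such that:
\begin{enumerate}
\item[(i)] If $\En<\infty$, then $P_0$ and $P_1$ are equivalent and $\err(P_0,P_1)\geq\frac12e^{-C\En}$.
\item[(ii)] $\err(P_0,P_1)\leq C(1+\En)^{-1/(4q+1)}$. In particular, $P_0$ and $P_1$ are singular if $\En=\infty$.
\end{enumerate}
\end{theorem}

The first assertion follows from Proposition \ref{prop:QV}, so let $\sigma_0=\sigma_1$. Compose the paths with the homeomorphism $\psi(t)=\tau_0^{-1}(\tau_0(1)t)$, which replaces $(f_i,\tau_i)$ by $(f_i\circ\psi,\tau_i\circ\psi)$. Then use that, by self-similarity, $(f,\tau)$ and $(c^Hf,\tau/c)$ produce the same law. These operations keep the two effective intensities equal, change $\En$ by a bounded factor, and replace $M$ by a power of $M$. We may thus assume that
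\[
\tau_0=\id,\qquad\tau_1=\tau\ \text{ with }\ \tau(1)=1,\qquad\sigma_0=\sigma_1=\sigma.
\]
Put $b:=(\tau')^{\gamma/2}$. The functions $\log(f_1/f_0)=-H\log\tau'$, $\tau'$, and $b$ have comparable increments, so $\En\asymp\En(\tau')\asymp\En(b)$. For an interval $B\subset[0,1]$, let $\bar b_B$ be the average of $b$ over $B$ and set
\[
\omega(B)^2:=\frac1{|B|}\int_B|b-\bar b_B|^2=\frac1{2|B|^2}\iint_{B^2}|b(u)-b(v)|^2\d u\d v.
\]
The corresponding oscillation of $\tau'$ is comparable to $\omega(B)$.

\subsection{Equivalence and the lower bound}
We first compare the Gaussian fields $\Phi_1^\id$ and $\Phi_1^\tau$.

\begin{lemma}\label{lem:gauss}
If $\En<\infty$, then $\Phi_1^\tau$ extends continuously to $\HH_\beta$. Moreover, there is an orthonormal basis $\{\phi_j\}$ of $\HH_\beta$ such that the variables $\Phi_1^\tau(\phi_j)$ are independent and their variances $r_j>0$ satisfy
\[
\sum_j(r_j+r_j^{-1}-2)\lesssim\En.
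\]
\end{lemma}

\begin{proof}
Let $D:=R_\tau-R_\id$. For $F\in L^1(\R^2)$, Plancherel's theorem gives
\begin{equation}\label{eq:mixed}
[\![F]\!]^2:=\iint_{\R^2}|\widehat F|^2|\lambda\mu|^{1-\beta}\propto\int_{\R^4}\frac{|F(u,v)-F(u',v)-F(u,v')+F(u',v')|^2}{|u-u'|^{2-\beta}|v-v'|^{2-\beta}}.
\end{equation}
We have $|\iint FK|\lesssim[\![F]\!]\,\|K\|_{\beta,\beta}$ for test functions $K$. Hence the bilinear form with kernel $F$ has Hilbert--Schmidt norm $\lesssim[\![F]\!]$ on $\HH_\beta$. For $F=p_1\otimes p_2$, we have $[\![F]\!]=[p_1]_\beta[p_2]_\beta$, and the form has rank one, so the same bound holds for its trace norm.

\textit{Step 1.}\quad We estimate $D$ on one square away from the diagonal. Up to a null set, $[0,1]^2$ is the disjoint union of the squares $I\times J$, where $I$ and $J$ are distinct non-adjacent dyadic intervals of equal length whose parents are adjacent. Fix such a square with side $h$, and let $B$ be the convex hull of $I\cup J$. Then $|B|\leq4h$ and $|u-v|\geq h$ on $I\times J$. Put
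\[
\varepsilon^2=\varepsilon_{I,J}^2:=h^{-\beta}\iint_{B^2}\frac{|\tau'(u)-\tau'(v)|^2}{|u-v|^{2-\beta}}\d u\d v.
\]
A pair $(u,v)$ lies in boundedly many sets $B^2$ for each dyadic $h\geq|u-v|/4$, and in none for smaller $h$. Therefore
\begin{equation}\label{eq:sumeps}
\sum_{I\times J}\varepsilon_{I,J}^2\lesssim\En.
\end{equation}

Multiply $\tau$ by a constant so that $\tau'$ has average one over $B$. This does not change $D$, and it gives $\|\tau'-1\|_{L^2(B)}^2\lesssim h\varepsilon^2$. Let $p:=(\tau')^{\beta/2}-1$ and $K_\tau(u,v):=|\tau(u)-\tau(v)|^{-\beta}$. On $I\times J$, we have $D=D'_{I,J}+D''_{I,J}$, where
\[
D'_{I,J}:=\big(K_\tau-K_\id+(p(u)+p(v))K_\tau\big)\one_{I\times J},\qquad D''_{I,J}:=p(u)p(v)K_\tau\one_{I\times J}.
\]
By Lemma \ref{lem:sob}(i), every interval $B'\subset B$ satisfies
\begin{equation}\label{eq:pieces}
[\one_{B'}]_\beta\lesssim h^{\beta/2},\qquad[p\one_{B'}]_\beta\lesssim h^{\beta/2}\varepsilon.
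\end{equation}
Write $I=[u_0,u_1]$ and $J=[v_0,v_1]$. Each of the functions $F=K_\tau$ and $F=K_\tau-K_\id$ has the representation
\[
F\one_{I\times J}=\int_{I\times J}\one_{[x,u_1]}\otimes\one_{[y,v_1]}\,\nu_F(\mathrm dx,\mathrm dy),
\]
where the signed measure $\nu_F$ has total variation
\[
|F(u_0,v_0)|+\int_I|\partial_uF(\cdot,v_0)|+\int_J|\partial_vF(u_0,\cdot)|+\iint_{I\times J}|\partial_u\partial_vF|.
\]
Only first derivatives of $\tau$ occur here; for instance,
\[
\partial_u\partial_vK_\tau=-\beta(\beta+1)\tau'(u)\tau'(v)|\tau(u)-\tau(v)|^{-\beta-2}.
\]
The total variation is $\lesssim h^{-\beta}$ for $F=K_\tau$. It is $\lesssim h^{-\beta}\varepsilon$ for $F=K_\tau-K_\id$, because $|\tau(u)-\tau(v)-(u-v)|\leq\|\tau'-1\|_{L^1(B)}\lesssim h\varepsilon$. By \eqref{eq:pieces} and Minkowski's inequality, $[\![D'_{I,J}]\!]\lesssim\varepsilon$, and the form with kernel $D''_{I,J}$ has trace norm $\lesssim\varepsilon^2$.

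\textit{Step 2.}\quad We sum over the squares. The kernels $D':=\sum D'_{I,J}$ and $D'':=\sum D''_{I,J}$ are $O(|u-v|^{-\beta})$ and hence integrable. At most four squares contribute to the numerator in \eqref{eq:mixed} at any point, so $[\![D']\!]^2\leq4\sum[\![D'_{I,J}]\!]^2\lesssim\En$ by \eqref{eq:sumeps}. The trace norm of $D''$ is $\lesssim\En$ by the triangle inequality.

Thus $D$ is the kernel of a symmetric compact operator $A$ on $\HH_\beta$, and $\Phi_1^\tau$ has covariance operator $\mathrm{Id}+A$. Let $\{\phi_j\}$ be an orthonormal eigenbasis of $\mathrm{Id}+A$ with eigenvalues $r_j$. Then $r_j-1=x_j+y_j$, where $x_j$ and $y_j$ are the diagonal entries of $D'$ and $D''$ in this basis. Since $\min\{(x+y)^2,|x+y|\}\leq4x^2+2|y|$, we obtain
\begin{equation}\label{eq:large}
\sum_{r_j\geq1}(r_j+r_j^{-1}-2)\leq\sum_j\min\{(r_j-1)^2,|r_j-1|\}\lesssim\En.
\end{equation}

\textit{Step 3.}\quad It remains to treat the eigenvalues below one. Let $U\phi:=(\phi\,(\tau')^{\beta/2-1})\circ\tau^{-1}$. Then $\Phi_1^\tau(\phi)=\Phi_1^\id(U\phi)$, so $U$ is bounded on $\HH_\beta$ and $U^*U=\mathrm{Id}+A$. The operator associated with the clock $\tau^{-1}$ is $U^{-1}$, and $\En((\tau^{-1})')\asymp\En$. By Steps 1 and 2 for $\tau^{-1}$, the operator $U^{-1}$ is bounded as well, so all $r_j$ are positive. The operator $(U^{-1})^*U^{-1}=(UU^*)^{-1}$ has eigenvalues $1/r_j$. Hence \eqref{eq:large} for $\tau^{-1}$ bounds the sum over $r_j\leq1$.
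\end{proof}

Next we show that one and the same functional turns each Gaussian field into its Hermite noise. Define the polynomials $\mathsf H_k$ by $e^{tx-t^2v/2}=\sum_k\mathsf H_k(x;v)t^k/k!$. Let $v_n$ be the variance of $n\Phi_1^\id(\one_I)$ for an $n$-cell $I$. It does not depend on $I$ or on $\tau$.

\begin{lemma}\label{lem:wick}
If $\En(\tau')<\infty$ and $\phi$ is bounded, then
\[
\sum_{n\text{-cells }I}\Big(\int_I\phi\Big)\mathsf H_q\big(n\Phi_1^\tau(\one_I);v_n\big)\quad\xrightarrow[n\to\infty]{L^2(\Omega)}\quad\Phi_q^\tau(\phi).
\]
\end{lemma}

\begin{proof}
Put $\bar e_I:=n\int_Ie_u^\tau\d u$, and write the variance of $\I_1(\bar e_I)=n\Phi_1^\tau(\one_I)$ as $v_n+\zeta_I$. The generating function gives
\[
\mathsf H_q(\I_1(\bar e_I);v_n)=\sum_{0\leq j\leq q/2}\frac{q!}{2^jj!(q-2j)!}\,\zeta_I^j\,\I_{q-2j}\big(\bar e_I^{\otimes(q-2j)}\big).
\]
The mean square distance between the contribution of $j=0$ and $\Phi_q^\tau(\phi)$ equals
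\[
q!\iint\phi(u)\phi(v)\Big[\big((\pi_n\otimes\pi_n)R_\tau\big)^q-2\big((\pi_n\otimes\mathrm{Id})R_\tau\big)^q+R_\tau^q\Big]\d u\d v.
\]
As $q\beta<1$, we have $R_\tau\in L^q([0,1]^2)$. Both averages converge to $R_\tau$ in this space, so the distance tends to zero.

To estimate $\zeta_I=n^2\iint_{I^2}(R_\tau-R_\id)$, normalize $\tau'$ to have average one over $I$. For $u<v$ in $I$,
\[
|R_\tau-R_\id|(u,v)\lesssim(v-u)^{-\beta}\Big(|\tau'(u)-1|+|\tau'(v)-1|+\frac1{v-u}\int_u^v|\tau'-1|\Big).
\]
Integrating first with $v-u$ fixed, we get $|\zeta_I|\lesssim n^\beta\omega(I)$. Now let $j\geq1$ and $k=q-2j$. By Jensen's inequality, $((\pi_n\otimes\pi_n)R_\tau)^k\leq(\pi_n\otimes\pi_n)R_\tau^k$, and the kernel $R_\tau^k$ defines a bounded operator on $L^2(0,1)$. So the contribution of $j$ has second moment at most a constant times
\[
\|\phi\|_\infty^2\,\frac1n\sum_I\zeta_I^{2j}\lesssim\|\phi\|_\infty^2\,n^{2j\beta-1}\sum_I\omega(I)^2\lesssim\|\phi\|_\infty^2\,n^{\gamma-1}\En(\tau').
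\]
This tends to zero because $\gamma<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:gauss}, the sequences $(\Phi_1^\id(\phi_j))_j$ and $(\Phi_1^\tau(\phi_j))_j$ have laws $\bigotimes_jN(0,1)$ and $\bigotimes_jN(0,r_j)$. The two relative entropies between these laws add up to $\frac12\sum_j(r_j+r_j^{-1}-2)\leq C\En$. In particular, the laws are equivalent.

The value of either field at $\one_I$ is given by the same almost surely convergent series in its sequence. Apply Lemma \ref{lem:wick} to both clocks with $\phi=\sigma\one_{[0,t]}$, $t$ rational, and pass to a common almost surely convergent subsequence. By \eqref{eq:rep}, $P_0$ and $P_1$ are the images of the two Gaussian laws under one Borel map. Hence they are equivalent and their relative entropy $K$ is at most $C\En$. Finally, $\err(P_0,P_1)\geq\frac12e^{-K}$ by \cite[Lemma 2.6]{Tsy09}.
\end{proof}

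\subsection{Singularity and the upper bound}
We write $\E_i$ and $\Var_i$ for the mean and variance under $P_i$. Given $\phi\in L^2(0,1)$, approximate $\phi/\sigma$ in $L^2$ by step functions. By \eqref{eq:rep}, the corresponding combinations of increments converge in mean square under both laws. This yields a Borel functional $\xi(\phi)$ of the path that equals $\Phi_q^\id(\phi)/\sqrt{q!}$ in the first model and $\Phi_q^\tau(\phi)/\sqrt{q!}$ in the second. Thus $\E_0\xi(\phi)^2=\|\phi\|_\gamma^2$ and
\begin{equation}\label{eq:cov1}
\E_1\xi(\phi)\xi(\psi)=\iint\phi(u)\psi(v)\frac{b(u)b(v)}{|\tau(u)-\tau(v)|^\gamma}\d u\d v.
\end{equation}

Let $S$ be a polynomial of degree at most two in these functionals, with $\E_0S^2\leq1$ and $\E_1S^2\geq N>0$. By Chebyshev's inequality and Lemma \ref{lem:CW}, the test $\{|S|>t\}$ has total error $\lesssim t^{-2}+(t/\sqrt N)^{1/(2q)}$. The choice $t^2=N^{1/(4q+1)}$ gives
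\begin{equation}\label{eq:test}
\err(P_0,P_1)\lesssim N^{-\frac1{4q+1}}.
\end{equation}

For $j\geq1$, let $\mathcal I_j$ be the family of intervals $I=[x-h,x+h]$ with $h=2^{-j}$ and $x\in\{h,2h,\dots,1-h\}$. Put $\theta_I:=\one_{[x,x+h]}-\one_{[x-h,x]}$. Let $L=2^\ell\geq2$, to be chosen below. For $I\in\mathcal I_j$ with $j\geq\ell+3$, let $\eta_I$ be the indicator of
\[
\{v\in[0,1]:Lh\leq|v-x|\leq2Lh\},
\]
a set of measure between $Lh$ and $2Lh$. For these intervals, define
\[
Q_I:=L^{\gamma-1}h^{\gamma-2}\xi(\theta_I)\xi(\eta_I),\qquad m_I:=\E_1Q_I-\E_0Q_I.
\]
Away from the endpoints of $[0,1]$, the function $\theta_I$ is odd about $x$ and $\eta_I$ is even. This symmetry is the reason for the next estimate.

\begin{lemma}\label{lem:var}
For every finitely supported family $(c_I)$, we have $\Var_0(\sum_Ic_IQ_I)\leq C(H,q,L)\sum_Ic_I^2$.
\end{lemma}

\begin{proof}
In this proof, constants may depend on $L$. By the product formula, the centered sum is a fixed linear combination of the integrals $\I_{2k}(\iint F_k(u,v)e_u^{\otimes k}\otimes e_v^{\otimes k}\d u\d v)$, $1\leq k\leq q$, where
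\[
F_k(u,v):=|u-v|^{k\beta-\gamma}\sum_Ic_Ih^{\gamma-2}\theta_I(u)\eta_I(v).
\]
Symmetrization does not increase norms, so the variance is $\lesssim\sum_k\|F_k\|_{k\beta,k\beta}^2$. Fix $k$, and write $a=k\beta\in(0,1)$ and $F=F_k$. By the triangle inequality, it suffices to treat the following cases separately.

\textit{Case 1: all intervals satisfy $2Lh\leq x\leq1-2Lh$.}\quad The term of $F$ indexed by $I$ is $c_Ih^{a-2}\chi(\frac{u-x}h,\frac{v-x}h)$, where
\[
\chi(u,v):=\sgn(u)\one_{\{|u|\leq1\}}\one_{\{L\leq|v|\leq2L\}}|u-v|^{a-\gamma}.
\]
The function $\chi$ has compact support and bounded variation. Its integral vanishes because $\chi(-u,-v)=-\chi(u,v)$. Hence $|\widehat\chi(z)|\lesssim\Gamma(z):=\min\{|z|,|z|^{-1}\}$ for $z=(\lambda,\mu)$. We have
\[
\widehat F(z)=\sum_j2^{-ja}T_j(2^{-j}(\lambda+\mu))\,\widehat\chi(2^{-j}z),
\]
where $T_j$ is the $2\pi$-periodic trigonometric polynomial with coefficients $(c_I)_{I\in\mathcal I_j}$. Since $\sum_j\Gamma(2^{-j}z)^{1-a}\lesssim1$, the Cauchy--Schwarz inequality and a rescaling give
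\[
\|F\|_{a,a}^2\lesssim\sum_j\int_\R|T_j(t)|^2G(t)\d t,\qquad G(t):=\int_\R\Gamma(\lambda,t-\lambda)^{1+a}|\lambda|^{a-1}|t-\lambda|^{a-1}\d\lambda.
\]
By symmetry, we may restrict the last integral to $|\lambda|\leq|t-\lambda|$. There $|(\lambda,t-\lambda)|\asymp|t-\lambda|\asymp|t|+|\lambda|$, and so
\[
G(t)\lesssim\int_\R|\lambda|^{a-1}(1+|t|+|\lambda|)^{-2}\d\lambda\propto(1+|t|)^{a-2}.
\]
As $a<1$, the $2\pi$-periodization of $G$ is bounded. Parseval's identity now yields $\|F\|_{a,a}^2\lesssim\sum_Ic_I^2$.

\textit{Case 2: all intervals satisfy $x<2Lh$.}\quad There are at most $2L$ of them in each $\mathcal I_j$. Put $\bar c_j:=\max_{I\in\mathcal I_j}|c_I|$ and $p_j:=2^{j(1-a/2)}\one_{[0,4L2^{-j}]}$. Then $|F|\lesssim\sum_j\bar c_j\,p_j\otimes p_j$ and $\langle p_j,p_{j'}\rangle_a\lesssim2^{-a|j-j'|/2}$. The kernel of the norm is positive, so
\[
\|F\|_{a,a}^2\lesssim\sum_{j,j'}\bar c_j\bar c_{j'}2^{-a|j-j'|}\lesssim\sum_Ic_I^2.
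\]
The case $x>1-2Lh$ is symmetric.
\end{proof}

We now show that the mean shifts $m_I$ capture the energy $\En$.

\begin{lemma}\label{lem:mean}
There is $L=L(H,q,M)$ with the following property. If $P_0$ and $P_1$ are not singular, then $\En\lesssim1+\sum_Im_I^2$.
\end{lemma}

\begin{proof}
Until $L$ is chosen, the implicit constants do not depend on it. Put
\[
d_I:=\frac1h\int\theta_Ib,\qquad\Delta_j:=\sum_{I\in\mathcal I_j}d_I^2,\qquad O_j:=\sum_{I\in\mathcal I_j}\omega(I)^2.
\]
Every subinterval of $[0,1]$ of length at most $2^{-j}$ lies in a member of $\mathcal I_j$, and $\mathcal I_1=\{[0,1]\}$. Also, the Haar expansion on $I$ reads $\omega(I)^2=\frac14\sum_{I'}d_{I'}^2|I'|/|I|$, where $I'$ runs over $I$ and the intervals obtained from it by repeated bisection. Each $I'$ lies in at most two members of $\mathcal I_j$. These observations give
\begin{equation}\label{eq:haar}
\En\lesssim\sum_{j\geq1}O_j,\qquad O_j\leq\sum_{k\geq j}2^{j-k}\Delta_k.
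\end{equation}

\textit{Step 1.}\quad We claim that
\begin{equation}\label{eq:apriori}
\sup_j2^{-\gamma j}O_j<\infty.
\end{equation}
Let $h=2^{-j}$ and $\varphi:=\sum_{I\in\mathcal I_j}(b-\bar b_I)\one_I$. The summands have mean zero, and almost every point lies in at most two of their supports. Hence $\|\varphi\|_{L^2}^2\lesssim hO_j$ and $\|\int_0^\bullet\varphi\|_{L^2}^2\lesssim h^3O_j$. Splitting the Fourier integral at $|\lambda|=1/h$, we obtain
\[
\E_0\xi(\varphi)^2\lesssim h^{1-\gamma}\|\varphi\|_{L^2}^2+h^{-1-\gamma}\Big\|\int_0^\bullet\varphi\Big\|_{L^2}^2\lesssim h^{2-\gamma}O_j.
\]
On the other hand, \eqref{eq:cov1} and Lemma \ref{lem:sob}(iii) give
\[
\E_1\xi(\varphi)^2=\|(\varphi b/\tau')\circ\tau^{-1}\|_\gamma^2\gtrsim\Big(\int\varphi b\Big)^2=(2hO_j)^2.
\]
So, if $O_j>0$, \eqref{eq:test} holds with $N\asymp2^{-\gamma j}O_j$. As $\err(P_0,P_1)>0$, the claim follows.

\textit{Step 2.}\quad Let $I=[x-h,x+h]\in\mathcal I_j$ with $j\geq\ell+3$, and put $B_i:=[x-2^ih,x+2^ih]\cap[0,1]$. We claim that
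\begin{equation}\label{eq:local}
|d_I|\lesssim|m_I|+\frac{\Sigma}L,\qquad\text{where }\ \Sigma:=\sum_{i=0}^{\ell+1}\omega(B_i).
\end{equation}
Normalize $\tau'$ to have average one over $B_{\ell+1}$. This preserves $m_I$ and changes $d_I$ and $\Sigma$ by a bounded factor. Since $|B_{i+1}|\leq2|B_i|$, telescoping shows that the averages of $|\tau'-1|$ and $|b-1|$ over $I$ and over $B_{\ell+1}$ are $\lesssim\Sigma$. By \eqref{eq:cov1},
\[
\E_1Q_I=\frac1h\int\theta_Ib\,\Psi_\tau,\qquad\text{where }\ \Psi_\tau(u):=(Lh)^{\gamma-1}\int\frac{\eta_I(v)b(v)}{|\tau(u)-\tau(v)|^\gamma}\d v,
\]
and $\E_0Q_I=h^{-1}\int\theta_I\Psi_\id$. For $u\in I$ and $v$ in the support of $\eta_I$, we have $|u-v|\asymp Lh$ and $(\tau(u)-\tau(v))/(u-v)=1+O(\Sigma)$. It follows that $\Psi_\tau(x)\asymp1$. Differentiating under the integral, we also get, for almost every $u\in I$,
\[
|\Psi_\tau'(u)|\lesssim\frac1{Lh},\qquad|\Psi_\tau'(u)-\Psi_\id'(u)|\lesssim\frac{|\tau'(u)-1|+\Sigma}{Lh}.
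\]
Thus $\rho_\tau:=\Psi_\tau-\Psi_\tau(x)$ satisfies $|\rho_\tau|\lesssim1/L$ and $|\rho_\tau-\rho_\id|\lesssim\Sigma/L$ on $I$. As $\int\theta_I=0$,
\[
m_I=\Psi_\tau(x)d_I+\frac1h\int\theta_I\big((b-1)\rho_\tau+\rho_\tau-\rho_\id\big)=\Psi_\tau(x)d_I+O(\Sigma/L).
\]
This proves \eqref{eq:local}.

\textit{Step 3.}\quad We sum \eqref{eq:local} and absorb the error. Each $B_i$ lies in a member of $\mathcal I_{j-i-1}$ that is at most four times longer, and each such member is used by $O(2^i)$ intervals $I\in\mathcal I_j$. Therefore, for $j\geq\ell+3$,
\begin{equation}\label{eq:level}
\Delta_j^{1/2}\lesssim\Big(\sum_{I\in\mathcal I_j}m_I^2\Big)^{1/2}+\frac1L\sum_{i=0}^{\ell+1}2^{i/2}O_{j-i-1}^{1/2}.
\end{equation}
The remaining levels satisfy $\sum_{j<\ell+3}\Delta_j\lesssim L$, because $b$ is bounded.

Let $\varrho:=(1+\gamma)/2\in(\gamma,1)$. For $n\in\N$, put $w_j:=\min\{1,2^{\varrho(n-j)}\}$ and $\mathcal O_n:=\sum_jw_jO_j$. This sum is finite by \eqref{eq:apriori}. For $j\leq k$, we have $w_k\leq w_j\leq2^{\varrho(k-j)}w_k$. The upper bound and \eqref{eq:haar} give $\mathcal O_n\lesssim\sum_kw_k\Delta_k$. The lower bound, \eqref{eq:level}, and Minkowski's inequality then give
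\[
\mathcal O_n^{1/2}\leq C_1\Big(L^{1/2}+\Big(\sum_Im_I^2\Big)^{1/2}+L^{-1/2}\mathcal O_n^{1/2}\Big),
\]
where $C_1$ depends neither on $L$ nor on $n$. Choose $L\geq4C_1^2$ and move the last term to the left-hand side. Letting $n\to\infty$ and using \eqref{eq:haar} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
There is nothing to prove if the laws are singular. Otherwise, take $L$ from Lemma \ref{lem:mean}. For a finite family $\mathcal F$ of intervals, put $S:=\sum_{I\in\mathcal F}m_I(Q_I-\E_0Q_I)$. Then $\E_1S=\sum_{\mathcal F}m_I^2$, while $\E_0S^2\lesssim\sum_{\mathcal F}m_I^2$ by Lemma \ref{lem:var}. So \eqref{eq:test} applies to a multiple of $S$, with $N\asymp\sum_{\mathcal F}m_I^2$. As $\mathcal F$ is arbitrary and $\err\leq1$, Lemma \ref{lem:mean} yields
\[
\err(P_0,P_1)\lesssim\Big(1+\sum_Im_I^2\Big)^{-\frac1{4q+1}}\lesssim(1+\En)^{-\frac1{4q+1}}.\qedhere
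\]
\end{proof}

Applying the theorem to the pairs $(f,\id)$ and $(1,\tau)$, we obtain the following.

\begin{corollary}\label{cor:DDS}
Let $f$ be a Borel function bounded above and below by positive constants. If $f\in W^{1/2,2}$, then $\int_0^\bullet f\d Z$ and $Z\circ\tau$ have equivalent laws for $\tau=\int_0^\bullet f^{1/H}$. If $f\notin W^{1/2,2}$, their laws are singular for every clock $\tau$.
\end{corollary}

\begin{remark}\label{rem:examples}
Every $\alpha$-H\"older function with $\alpha>1/2$ lies in $W^{1/2,2}$. A function with a jump does not, and neither does the $1/2$-H\"older function $4+\sum_{k\geq1}2^{-k/2}\cos(2^k\pi t)$. For $f_N(t)=1+\varepsilon_N\cos(2\pi Nt)$ with $|\varepsilon_N|\leq1/2$, we have $\En(\log f_N)\asymp N\varepsilon_N^2$. So the pairs $(f_N,\id)$ and $(1,\int_0^\bullet f_N^{1/H})$ can be separated with vanishing error if and only if $N\varepsilon_N^2\to\infty$. We do not claim that the exponent in Theorem \ref{thm:main}(ii) is optimal.
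\end{remark}

\begin{remark}
For $\tau(t)=t/(1+ct)$ with $c>-1$, we have $R_\tau=R_\id$, which is the classical projective invariance of the Riesz kernel. Then all $r_j$ equal one, and the proof shows that $\int_0^t(1+cs)^{-2H}\d Z_s$ and $Z_{t/(1+ct)}$ have the same law as processes on $[0,1]$.
\end{remark}

\section{Estimation for non-linear SDEs with an unknown clock}\label{sec:SDE}

Fix $H$, $q$, an initial value $Y_0\in\R$, and a locally Lipschitz function $g$. Assume that the equation $y=Y_0+\int_0^\bullet g(y_s)\d s+x$ has a solution on $[0,1]$ for every continuous $x$. This holds for Lipschitz $g$, and also under the Lyapunov condition of \cite[Section 5]{CK25}.

The drift has increments of order $1/n$ over the $n$-cells. Hence Proposition \ref{prop:QV} holds, in probability, for the solution $Y$ of \eqref{eq:SDE}, and the normalized quadratic variation of $Y$ is a consistent estimator of $\int_0^t\sigma^2$. The next two results show when one can go further.

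\begin{corollary}\label{cor:SDE}
Theorem \ref{thm:main} holds, with the same constant, for the laws of the solutions to \eqref{eq:SDE} with the pairs $(f_0,\tau_0)$ and $(f_1,\tau_1)$. When these two laws are singular, there are tests between them, based on $(Y_{i/n})_{i=0}^n$, whose total error tends to zero.
\end{corollary}

\begin{proof}
The map $y\mapsto y-Y_0-\int_0^\bullet g(y_s)\d s$ is a continuous bijection of $C([0,1])$, and hence a Borel isomorphism. It sends $Y$ to $X$, which proves the first claim. If the laws are singular, then for every $\varepsilon>0$ there is a continuous $F\colon C([0,1])\to[0,1]$ with $\E_0F(Y)+\E_1(1-F(Y))<\varepsilon$. The piecewise linear interpolations of the samples converge uniformly to $Y$, so they satisfy the same inequality for large $n$. The test $\{F>1/2\}$ applied to them has total error at most $2\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:est}
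Let $\Theta$ be a set of admissible pairs whose intensities lie in $W^{1/2,2}$, and let $\Xi$ map $\Theta$ to a separable metric space. Suppose that some estimators, which may use the whole trajectory of $Y$, converge in probability to $\Xi(f,\tau)$ for every $(f,\tau)\in\Theta$. Then $\Xi(f,\tau)$ depends only on $f(\tau')^H$. In particular, if $\Theta$ consists of all admissible pairs with $\alpha$-H\"older $f$ and $\tau'$, where $\alpha\in(1/2,1]$, then no non-constant functional of $f$ has a consistent estimator.
\end{corollary}

\begin{proof}
By Corollary \ref{cor:SDE}, two pairs in $\Theta$ with the same effective intensity have equivalent laws. Limits in probability under equivalent laws coincide. For the last claim, note that every $f$ occurs in the pair $(f,\int_0^\bullet f^{-1/H})$, whose effective intensity is one.
\end{proof}

\begin{remark}
The regularity assumption is sharp. Let $f\notin W^{1/2,2}$ be bounded above and below by positive constants, as in Remark \ref{rem:examples}. Then the pairs $(f,\id)$ and $(1,\int_0^\bullet f^{1/H})$ have the same limiting quadratic variation, and yet Corollary \ref{cor:SDE} separates them from discrete data.
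\end{remark}

\section{Estimation for Wiener integrals of distributions}\label{sec:rough}

We return to the known clock $\tau=\id$, take $g=0$, and let $H$ and $q$ be unknown. For $s\in[0,1/2)$, the space $\HH_{1-2s}$ is the Sobolev space of order $-s$ on $[0,1]$. Define
\[
\Theta_s:=\{(H,q,f):H\in(1/2,1),\ q\in\N,\ 0\neq f\in\HH_{1-2s}\cap\HH_{2-2H}\}.
\]
By Lemma \ref{lem:sob}(ii), $X_t:=\int\one_{[0,t]}f\d Z^{H,q}$ is well defined for these parameters. We say that estimators $\widehat H_n$ based on $(X_{i/n})_{i=0}^n$ have \emph{accuracy} $r$ if $\P(|\widehat H_n-H|>r)\to0$ for every parameter in $\Theta_s$. No uniformity is required. In this section, constants may depend on $s$ and on the parameters.

\begin{theorem}\label{thm:rough}
Let $s\in[0,1/2)$ and $V_n:=\sum_{n\text{-cells }I}X(I)^2$.
\begin{enumerate}
\item[(i)] The estimators $\frac{1+s}2-\frac{\log V_n}{2\log n}$ have accuracy $r$ for every $r>s/2$.
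\item[(ii)] No estimators have accuracy $r<s/2$, even if $q$ is known.
\item[(iii)] Let $H>\max(3/4,1-s)$ be known and let $q\neq\tilde q$. No sequence of tests between the orders $q$ and $\tilde q$ is consistent for all non-zero $f\in\HH_{1-2s}\cap\HH_{2-2H}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1.}\quad We prove (i). Let $a:=\max(\gamma,1-2s)$, so that $f\in\HH_a$. By Lemma \ref{lem:sob}(ii) and (iii),
\[
\E V_n\propto\sum_I\|\one_If\|_\gamma^2\lesssim n^{\gamma-a}\|f\|_a^2\lesssim n^{1-2H+2s}.
\]
The function $t\mapsto\langle f,\one_{[0,t]}\rangle$ is continuous and does not vanish identically. Hence, for large $n$, Lemma \ref{lem:sob}(iii) and the Cauchy--Schwarz inequality give
\[
\E V_n\gtrsim n^\gamma\sum_I\langle f,\one_I\rangle^2\geq n^{\gamma-1}\max_i\langle f,\one_{[0,i/n]}\rangle^2\gtrsim n^{1-2H}.
\]
By Markov's inequality and Lemma \ref{lem:CW}, $\log V_n=\log\E V_n+O_\P(1)$. So the distance of $\frac12-\frac{\log V_n}{2\log n}$ from $[H-s,H]$ tends to zero in probability, which proves (i).

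\textit{Step 2.}\quad We construct a process that belongs to two models. Let $H,\tilde H\in(1-s,1)$ satisfy $H+\tilde H>3/2$, and let $Z=Z^{H,q}$ and $\tilde Z=Z^{\tilde H,\tilde q}$ be independent HPs. Define the random step functions
\[
f_n:=\sum_{n\text{-cells }I}n\tilde Z(I)\one_I,\qquad\tilde f_n:=\sum_{n\text{-cells }I}nZ(I)\one_I.
\]
Put $\tilde\gamma:=2-2\tilde H$ and $K(u,v):=|u-v|^{-\tilde\gamma}$. With $a$ as in Step 1, the assumptions give $a+\tilde\gamma<1$. We have
\[
\E\langle f_n,f_m\rangle_a\propto\iint\big((\pi_n\otimes\pi_m)K\big)(u,v)\,|u-v|^{-a}\d u\d v.
\]
There are conjugate exponents $p,p'\in(1,\infty)$ with $p\tilde\gamma<1$ and $p'a<1$. Since $(\pi_n\otimes\pi_m)K\to K$ in $L^p$, the integral has a finite limit as $n,m\to\infty$. So $f_n$ converges in $L^2(\Omega;\HH_a)$ to some $f$, which is a function of $\tilde Z$. Moreover, $\langle f,\one_{[0,1]}\rangle=\tilde Z_1\neq0$ almost surely by Lemma \ref{lem:CW}. Thus $(H,q,f)\in\Theta_s$ almost surely. In the same way, $\tilde f_n$ converges to a function $\tilde f$ of $Z$ with $(\tilde H,\tilde q,\tilde f)\in\Theta_s$.

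If $nt$ is an integer, then
\[
\int_0^tf_n\d Z=n\sum_{I\subset[0,t]}Z(I)\tilde Z(I)=\int_0^t\tilde f_n\d\tilde Z.
\]
By independence and Lemma \ref{lem:sob}(ii), both sides converge in $L^2(\Omega)$. Hence, almost surely,
\begin{equation}\label{eq:swap}
X_t:=\int\one_{[0,t]}f\d Z=\int\one_{[0,t]}\tilde f\d\tilde Z\qquad\text{for all rational }t\in[0,1].
\end{equation}

\textit{Step 3.}\quad Given $\tilde Z$, the process \eqref{eq:swap} follows the model $(H,q,f)$. Given $Z$, it follows the model $(\tilde H,\tilde q,\tilde f)$. Apply estimators of accuracy $r$ to it. By dominated convergence, they lie within $r$ of both $H$ and $\tilde H$ with probability tending to one, so $2r\geq|H-\tilde H|$. For $s>0$, take $q=\tilde q$ and let $H\downarrow1-s$ and $\tilde H\uparrow1$. This proves (ii), which is trivial for $s=0$. For (iii), take $\tilde H=H$. A consistent test would select both $q$ and $\tilde q$ with probability tending to one, which is impossible.
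\end{proof}

\begin{remark}
Thus $L^2$, the space of \cite[Theorem 3.1]{CK25}, is the largest space in this Sobolev scale on which $H$ can be estimated consistently over the whole range $(1/2,1)$. The example uses Hurst parameters above $1-s$. We do not know the best accuracy when $H$ is known to be smaller.
\end{remark}

\appendix

\section{Auxiliary lemmas}\label{app}

The following standard facts were used above.

\begin{lemma}\label{lem:sob}
Let $a\in(0,1)$ and let $B$ be a bounded interval. With constants depending only on the exponents, the following holds.
\begin{enumerate}
\item[(i)] We have $[\one_B]_a^2\propto|B|^a$, $[p\one_B]_a\lesssim[p]_a$, and
\[
[p\one_B]_a^2\lesssim\iint_{B^2}\frac{|p(u)-p(v)|^2}{|u-v|^{2-a}}\d u\d v+|B|^{a-1}\int_Bp^2.
\]
\item[(ii)] For disjoint intervals $I$, we have $\sum_I\|\one_I\phi\|_a^2\lesssim\|\phi\|_a^2$.
\item[(iii)] If $\phi$ is supported in $B$ and $a\leq a'\leq1$, then $|B|^{-a}(\int\phi)^2\lesssim\|\phi\|_a^2\lesssim|B|^{a'-a}\|\phi\|_{a'}^2$.
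\end{enumerate}
\end{lemma}

\begin{proof}
The Sobolev order $(1-a)/2$ is below $1/2$. At such orders, multiplication by the indicator of a half-line and extension by zero from an interval are bounded; see \cite{Str67} and \cite[Chapter 1, Theorem 11.4]{LM72}. Scaling gives (i).

In the double integral for $[\,\cdot\,]_a$, at most two intervals $I$ contribute at each point. Hence $[\sum_Ip_I\one_I]_a^2\leq2\sum_I[p_I\one_I]_a^2\lesssim\sum_I[p_I]_a^2$, and (ii) is the dual inequality.

The first bound in (iii) follows by pairing $\phi$ with $\one_B$. For the second, rescale to $B=[0,1]$. For $|\lambda|\geq1$, use $|\lambda|^{a-1}\leq|\lambda|^{a'-1}$. For $|\lambda|\leq1$, pairing $\phi$ with a smooth cutoff of $e^{-\mathrm i\lambda u}$ gives $|\widehat\phi(\lambda)|\lesssim\|\phi\|_{a'}$.
\end{proof}

\begin{lemma}[Carbery--Wright]\label{lem:CW}
For every $d\in\N$, there is $C_d$ such that every non-zero $F\in\bigoplus_{k\leq d}\mathcal H_k$ satisfies
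\[
\P\big(|F|\leq t\|F\|_{L^2(\Omega)}\big)\leq C_d\,t^{1/d},\qquad t>0.
\]
\end{lemma}

\begin{proof}
For polynomials of degree at most $d$ in finitely many Gaussian variables, this is \cite[Theorem 8]{CW01}, with a constant that does not depend on the number of variables. Such polynomials are dense in $\bigoplus_{k\leq d}\mathcal H_k$.
\end{proof}

\end{document}
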